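\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\title{On the Memory That Multi-Layer SSMs Need\\ for Function Composition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how much state a multi-layer state-space model (SSM) needs to compose $N$ functions on $N$ points. Zubi\'c, Li, Wang and Scaramuzza showed that composing $L+3$ functions with $L$ layers of dimension $d$ and precision $p$ requires $d^2p=\Omega(N/L^3)$. They asked whether $d^2p$ can be replaced by $dp$, the number of bits a layer stores. We prove that composing $K$ functions with fixed-point states requires
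\[
Ld\,(p+\log d)=\Omega(\min\{N,K\}).
\]
For $K=N$ and $p\ge\log N$ this gives $dp=\Omega(N/L)$, which answers their question. At constant depth and logarithmic precision, the bound on $d$ rises from about $\sqrt N$ to about $N$. The result allows dense, singular, input-dependent and time-dependent transitions, arbitrary readouts and bounded error. It extends to log-precision floating-point states at polynomial length. We give a nearly matching construction, and we show that no such bound holds when $K=O(L)$.
\end{abstract}

\section{Introduction}

State-space models such as S4~\cite{s4} and Mamba~\cite{mamba} update each hidden state by an affine map. This makes them easy to parallelize, but it may force them to carry more state than a nonlinear recurrence would. Function composition is a clean test of that cost. The input lists a point $a\in[N]$ and then the tables of $f_1,\dots,f_K:[N]\to[N]$, and the answer is $f_K(\cdots f_1(a)\cdots)$. A nonlinear recurrence follows the pointer with $O(\log N)$ bits for every $K$.

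Zubi\'c, Li, Wang and Scaramuzza~\cite{zlws} proved that an $L$-layer SSM needs $d^2p=\Omega(N/L^3)$ already for $K=L+3$. Their proof gives each table to a player, who announces the $d\times d$ matrix that the table induces in each layer. A whole table fits in $O(N\log N)$ bits, so this method cannot show that $d^2p$ exceeds $O(N\log N)$. At logarithmic precision it stops at $d\approx\sqrt N$. Their first open problem asks whether $dp=\Omega(N/\mathrm{poly}(L))$ holds for function composition.

\paragraph{This work.} The answer is yes for chains of length $N$, and no for chains of length $O(L)$.
\begin{enumerate}[leftmargin=2em,label=(\roman*)]
\item \textbf{A lower bound on stored bits (Theorem~\ref{thm:main}).} With fixed-point states, $K\ge N$ and $p\ge\log N$, we prove $dp=\Omega(N/L)$. In the original measure, at $p=\Theta(\log N)$, this is
\[
d^2p=\Omega\!\left(\frac{N^2}{L^2\log N}\right)
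\qquad\text{in place of}\qquad
d^2p=\Omega\!\left(\frac N{L^3}\right).
\]
\item \textbf{A nearly matching construction (Theorem~\ref{thm:upper}).} Dimension $O(1+N\log(2K)/L)$ and precision $O(\log N)$ always suffice. For $K=N$ and $L\le N$, the optimal $dp$ is therefore $N/L$ up to a factor $O(\log^2N)$.
\item \textbf{Longer chains are necessary (Theorem~\ref{thm:short}).} For fixed $r$ and $K<rL$, one can achieve $dp=O(N^{1-1/r}\log N)$. Thus (i) cannot hold at $K=L+3$, or at any constant multiple of the depth.
\end{enumerate}

\paragraph{Techniques.} Our reduction never communicates a matrix. An observer keeps an estimate of the hidden states, and each table reports only where it sends that estimate. A guide who knows the true states adds two bits of advice per table. In a suitable seminorm, a random table preserves the estimation error in mean square. The advice therefore accumulates until the observer knows every state exactly.

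This alone is no contradiction, because an observer can also find the pointer by guessing and having the guide confirm a lucky guess. However, our procedure still works when a small constant fraction of the advice is corrupted. We design a channel that corrupts the advice when the observer's guesses begin to succeed, and show that it keeps the pointer hidden.

\paragraph{Organization.} Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the models. Section~\ref{sec:lower} derives the lower bound from two lemmas, and Section~\ref{sec:upper} states the constructions. Section~\ref{sec:discussion} covers limitations and open problems. The appendices contain complete proofs.

\section{Related Work}\label{sec:related}

\paragraph{Composition lower bounds for sequence models.} Communication arguments limit composition in transformers~\cite{peng,chen}, in one-layer SSMs~\cite{limits} and in multi-layer SSMs~\cite{zlws}. The last of these is the closest to our work, and we use its model and task. Linear memory bounds are known for general recurrent networks when a table arrives before the point at which it is evaluated; see, for example, \cite{ye}. In our task the point arrives first, so a lower bound must use the affine form of the update.

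\paragraph{State tracking.} Merrill, Petty and Sabharwal~\cite{illusion} give conditional limitations of common SSMs on permutation composition. Shakerinava et al.~\cite{diagonal} characterize the groups that finite-precision diagonal SSMs track at unbounded length. Zubi\'c et al.~\cite{tools} show that realizing a certain $B$-state automaton takes total dimension $B-1$ when each automaton state has one fixed encoding. Here the input has polynomial length, the transitions are unrestricted, and the encoding of a pointer may depend on time and on the whole history.

\paragraph{Pointer chasing.} The bound of~\cite{zlws} rests on round--communication tradeoffs for pointer chasing~\cite{nw,yehudayoff,myz}. We do not use these tradeoffs. The lucky guesses that our channel suppresses are those exploited by the randomized protocol of Nisan and Wigderson~\cite{nw}.

\paragraph{Estimation over limited channels.} Several ingredients come from other areas. Data-rate theorems in control say that a linear system with little expansion can be tracked at a low bit rate~\cite{tm,ne}. Our seminorm is a mean-square observability Gramian, and our adjustable scale follows the zooming quantizers of Brockett and Liberzon~\cite{bl}. The logarithm of our potential is a Busemann function of hyperbolic space~\cite{bh}. Undoing the last step after a reported error is Schulman's idea from interactive coding~\cite{schulman}, and our channel uses randomized response~\cite{warner} to bound likelihood ratios. We prove everything that we need about these tools.

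\section{Preliminaries}\label{sec:prelim}

Throughout, $N\ge2$, $\log$ has base two, and $|\cdot|$ applied to a vector is the Euclidean norm.

\begin{definition}[Multi-layer SSM, following~\cite{zlws}]\label{def:ssm}
An $L$-layer SSM of dimension $d$ reads tokens $x_1,\dots,x_n$. It sets $y_{0,t}=\mathrm{emb}(x_t,t)$ and, from fixed initial states, computes
\begin{equation}\label{eq:ssm}
h_{\ell,t}=A_{\ell,t}h_{\ell,t-1}+B_{\ell,t}y_{\ell-1,t}\in\R^d,
\qquad
y_{\ell,t}=\mathrm{out}_{\ell,t}(h_{\ell,t},y_{\ell-1,t})
\end{equation}
for $\ell\in[L]$. The matrices may depend on $\ell,t,n$ and $y_{\ell-1,t}$. The embedding, the readouts and the dimension of the vectors $y_{\ell,t}$ are arbitrary. The answer is $y_{L,n}$.

The SSM has \emph{precision} $p$ if all state coordinates, on all inputs, lie in a fixed set $\mathbb G\subset\R$ with $2\le|\mathbb G|\le2^p$. It has \emph{range} $\Lambda$, where $p\le\Lambda\le2^p$, if the largest distance between two elements of $\mathbb G$ is at most $2^\Lambda$ times the smallest. A randomized SSM is a distribution over SSMs with the same $L,d,p,\Lambda$.
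\end{definition}

\begin{remark}[Arithmetic]
Fixed-point formats have range $\Lambda=p$, and binary floating-point formats have range $\Lambda=2^p$. As in the reduction of~\cite{zlws}, equation~\eqref{eq:ssm} is an exact identity, so consecutive updates compose to an affine map. Our lower bound does not limit the precision of the matrices or of the vectors $y_{\ell,t}$. In our constructions these also have $O(\log N)$-bit entries.
\end{remark}

\subsection{The task and the communication model}

\begin{definition}[$K$-function composition]
The tokens are $a\in[N]$ followed by $f_s(1),\dots,f_s(N)$ for $s=1,\dots,K$, where $f_s:[N]\to[N]$. The \emph{pointers} are $v_0=a$ and $v_s=f_s(v_{s-1})$. The required output is $v_K$.
\end{definition}

``Time $s$'' will mean the moment when $a$ and the first $s$ tables have been read. In the \emph{uniform distribution}, $a$ is uniform, the $f_s$ are uniform permutations, and all of these are independent.

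\begin{definition}[Tracking protocol]\label{def:protocol}
The input is drawn from the uniform distribution, and a public transcript starts empty. Round $s=1,\dots,T$ has three steps.
\begin{enumerate}[leftmargin=2em]
\item The \emph{table player} appends an $S$-bit message $Z_s$, a function of $f_s$ and the transcript.
\item A fresh string of public random bits is appended.
\item The \emph{guide} chooses $Y_s\in\{\pm1\}^2$ as a function of $a,f_1,\dots,f_s$ and the transcript. A \emph{channel}, using the same information and private randomness, chooses $\widetilde Y_s\in\{\pm1\}^2$. Only $\widetilde Y_s$ is appended.
\end{enumerate}
The channel has \emph{noise} $\varepsilon$ if $\Pr[\widetilde Y_s\ne Y_s]\le\varepsilon$ for every $s$. The \emph{observer} sees only the transcript.
\end{definition}

Note that $f_s$ is independent of everything that happens before round $s$.

\section{A Memory Lower Bound for Multi-Layer SSMs}\label{sec:lower}

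\begin{theorem}[Memory lower bound]\label{thm:main}
There is an absolute constant $c>0$ with the following property. If an $L$-layer SSM of dimension $d$, precision $p$ and range $\Lambda$ solves $K$-function composition with error probability at most $1/3$, then
\[
Ld\,(p+\log d)\ \ge\ c\,\min\Bigl\{N,\ \frac{Kp}{\Lambda}\Bigr\}.
\]
This remains true if the error is only averaged over the uniform distribution, and if arbitrary computation on the final states of all layers is allowed, as in post-input chain-of-thought.
\end{theorem}

\begin{corollary}\label{cor:main}
With fixed-point states, $K\ge N$ and $p\ge\log N$, every such SSM satisfies
\[
dp=\Omega(N/L)\qquad\text{and}\qquad d^2p=\Omega\bigl(N^2/(L^2p)\bigr).
\]
The same holds for floating-point states when $K\ge2^pN$.
\end{corollary}

\begin{proof}
The first bound is immediate if $d\ge N$. Otherwise $\log d\le p$ and Theorem~\ref{thm:main} gives it. The second follows from $d^2p=(dp)^2/p$.
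\end{proof}

\paragraph{Proof roadmap.} Lemma~\ref{lem:track} turns any SSM into a tracking protocol that reveals its states over every channel of small noise. Lemma~\ref{lem:hide} gives, for any protocol with short messages, a channel of small noise that hides the pointer. The states of a correct SSM reveal the pointer, so the two lemmas conflict when the memory is small.

\subsection{SSM $\Rightarrow$ tracking protocol}

\begin{lemma}[The states can be learned]\label{lem:track}
Fix a deterministic SSM for inputs with $K$ tables, and put $\mu=Ld(p+\log d)$. There are positive integers $T\le C\mu\Lambda/p$ and $S\le C\mu$, with $C$ absolute, such that the following holds if $T\le K$. Some $T$-round tracking protocol with $S$-bit messages lets the observer output the states of all $L$ layers at time $T$ with probability at least $5/6$, over every channel of noise $10^{-6}$.
\end{lemma}

\begin{proof}[Proof sketch]
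The observer learns one layer at a time, and a known layer is kept up to date with $dp$ bits per table. For the next layer it holds an estimate $z$ of the state $h$ and a scale $R$. We measure $h-z$ by its mean-square effect on a later state. The potential $(R^2+\|h-z\|^2)/R$ is then preserved in expectation by a random table. One bit of advice lowers its logarithm by $\Omega(1/d)$ on average, and a corrupted bit does comparable harm. The other bit tells the observer whether to discard the last layer it learned. See Appendix~\ref{app:track}.
\end{proof}

\subsection{Lower bound for tracking protocols}

\begin{lemma}[The pointer can be hidden]\label{lem:hide}
Let $0<\beta<1/4$. For every tracking protocol with $S\le\beta^3N/4$ and any number $T$ of rounds, there is a channel of noise $4\beta$ over which the observer guesses $v_T$ with probability at most $4/(\beta^2N)$.
\end{lemma}

\begin{proof}[Proof sketch]
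The channel keeps the posterior probability of each pointer value below a cap. A permutation cannot raise the largest posterior probability, and a short message can keep only a small total mass near the cap. When the true pointer is near the cap, the channel substitutes advice drawn from the distribution that the observer expects. Values near the cap then gain no probability. See Appendix~\ref{app:hide}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By averaging, fix the internal randomness so that the SSM is correct with probability at least $2/3$ under the uniform distribution. Put $\beta=10^{-6}/4$ and $c=\beta^3/(4C)$, and suppose that $\mu<c\min\{N,Kp/\Lambda\}$. Then Lemma~\ref{lem:track} gives a protocol with $T<K$ and $1\le S\le\beta^3N/4$. Run it over the channel of Lemma~\ref{lem:hide}.

The observer samples its own uniform permutations $f_{T+1},\dots,f_K$ and runs the SSM on them from the states it has learned. It performs any final computation and applies $(f_K\circ\cdots\circ f_{T+1})^{-1}$ to the answer. The result is $v_T$ whenever the learned states are right and the SSM is correct on the combined input. That input has the uniform distribution, so this happens with probability at least $2/3-1/6=1/2$. Lemma~\ref{lem:hide} bounds the same probability by $4/(\beta^2N)\le\beta$, a contradiction.
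\end{proof}

\section{Nearly Matching Upper Bounds}\label{sec:upper}

\begin{theorem}[Chains of any length]\label{thm:upper}
For all $N,K,L$, some $L$-layer fixed-point SSM with $d=O(1+N\log(2K)/L)$ and $p=O(\log N)$ solves $K$-function composition exactly.
\end{theorem}

\begin{proof}[Proof sketch]
A shallow network stores the pointer as a one-hot vector. A deep network composes the tables along a binary tree and spreads each stored table over many layers. See Appendix~\ref{app:upper}.
\end{proof}

\begin{theorem}[Short chains]\label{thm:short}
Fix an integer $r\ge2$. If $K<rL$, some $L$-layer fixed-point SSM with $d=O_r(N^{1-1/r})$ and $p=O_r(\log N)$ solves $K$-function composition exactly.
\end{theorem}

\begin{proof}[Proof sketch]
Divide $[N]$ into buckets of size about $N^{1/r}$. For $r-1$ tables, a layer follows every entry of every bucket it has reached and records those entries in a linear sketch. Its readout decodes the true path and handles one more table. See Appendix~\ref{app:upper}.
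\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{Reading the bound.} At $K=N$, an SSM needs nearly $N$ bits of state in total, however they are divided among depth, dimension and precision. A nonlinear recurrence needs $O(\log N)$. In this regime the one-hot representation of the pointer is optimal up to a logarithmic factor.

\paragraph{Limitations.} Theorem~\ref{thm:main} does not replace the bound of~\cite{zlws} on short chains. At constant depth and logarithmic fixed-point precision, it passes the $N\log N$ ceiling of that method once $K\gg\sqrt N\log N$. The proof uses exact arithmetic over the reals. It says nothing about updates that are rounded after each token, since these are no longer affine, or about arithmetic modulo $2^p$.

\subsection*{Open problems}
\begin{enumerate}[leftmargin=2.5em,label=\textbf{Q\arabic*.}]
\item \textbf{Chain length.} Does $K=L\cdot\mathrm{polylog}\,N$ already force nearly linear memory? Is the exponent $1-1/r$ optimal at $K=rL-1$?
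\item \textbf{Modular arithmetic.} Does Corollary~\ref{cor:main} hold for affine recurrences over finite rings?
\item \textbf{Logarithmic factors.} For $K=N$, constant depth and $p=\Theta(\log N)$, is $d=\Omega(N)$ necessary?
\end{enumerate}

\section{Conclusion}

For composing $N$ functions, the memory $dp$ of a layer must be $\Omega(N/L)$ at fixed-point precision $p\ge\log N$, and this is nearly tight. The reason is that the state of a bounded affine recurrence can be learned from slow and unreliable advice, while a pointer moving under random permutations cannot.

\appendix

\section{Deferred Proof of the Reduction}\label{app:track}

We prove Lemma~\ref{lem:track}. Rescale so that the smallest distance in $\mathbb G$ is $1$. Two distinct states of a layer are then at distance between $1$ and $D:=2^\Lambda\sqrt d$. Add $L$ dummy layers with constant states on top of the network. Put
\[
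\varepsilon=10^{-6},\qquad \eta=\frac1{8(d+3)},
\]
and let $M$ be the least odd integer above $\max\{17000,\ 4\eta^{-1}\ln(200D)\}$. The protocol has $2L$ \emph{phases} of $M$ rounds each. Since $\Lambda\ge p$,
\[
T=2LM=O\bigl(Ld(\Lambda+\log d)\bigr)=O(\mu\Lambda/p).
\]

\paragraph{Seminorms.} Fix a layer $\ell$ and a phase ending at time $s_1$. Let $\sigma_s$ be the tuple of states of layers $1,\dots,\ell-1$ at time $s$, and let $h_s$ be the state of layer $\ell$. The pair $(\sigma_{s-1},f_s)$ determines $\sigma_s$ and all inputs to layer $\ell$ during table $s$. Hence it determines an affine map $\Phi_s$ with $h_s=\Phi_s(h_{s-1})$. Let $P_s$ be the linear part of $\Phi_s$.

For $s\le s_1$ and a tuple $\sigma$ reachable at time $s$, define
\[
\|x\|_{s,\sigma}^2=\E\,\bigl|P_{s_1}\cdots P_{s+1}x\bigr|^2\qquad(x\in\R^d).
\]
Here the lower layers start from $\sigma$, and the expectation is over $f_{s+1},\dots,f_{s_1}$. This is a positive semidefinite quadratic form, and for $s=s_1$ it is $|x|^2$. By the tower rule, for fixed $\sigma_{s-1}$ and $x$,
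\begin{equation}\label{eq:iso}
\E_{f_s}\|P_sx\|_{s,\sigma_s}^2=\|x\|_{s-1,\sigma_{s-1}}^2 .
\end{equation}
Let $\mathcal H_{s,\sigma}$ be the set of $h$ for which $(\sigma,h)$ is reachable at time $s$. It has at most $2^{dp}$ elements. Two of them, $h$ and $h'$, continued by the same tables, lead to states whose difference is $P_{s_1}\cdots P_{s+1}(h-h')$. Therefore
\begin{equation}\label{eq:diam}
\|h-h'\|_{s,\sigma}\le D\qquad(h,h'\in\mathcal H_{s,\sigma}).
\end{equation}

For each of these seminorms, with bilinear form $\langle\cdot,\cdot\rangle$, fix two objects in advance. The first is a list $b_1,\dots,b_d\in\R^d$ consisting of an orthonormal basis modulo the null space, padded with zero vectors. Thus $\|x\|^2=\sum_i\langle x,b_i\rangle^2$. The second is an $(\eta^2/4)$-net $\mathcal N$ of the unit ball that contains $0$. The usual volume bound, applied modulo the null space, allows $|\mathcal N|\le(12/\eta^2)^d$.

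\paragraph{The protocol.} The observer keeps a stack of claimed current states for layers $1,\dots,m$, initially with $m=0$. The stack is \emph{correct} if all its claims are true. All of the observer's variables are functions of the transcript, so both players know them.

A phase that starts with height $m$ works on layer $\ell=m+1\le2L$ and uses the stack as $\sigma$. The observer sets $R=D$ and lets $z$ be a fixed element of $\mathcal H_{s,\sigma}$, where $s$ is the starting time. If an incorrect stack makes an instruction undefined, or produces a claimed state outside $\mathbb G^d$, a fixed default value is used. Round $s$ of the phase has three operations.

\begin{enumerate}[leftmargin=2em]
\item \emph{Propagation.} The table player runs the stacked layers on $f_s$, from the bottom up, and sends their new states. A correct initial segment of the stack thus stays correct. The player also computes $z'=\Phi_s(z)$. For the rest of the round, $\|\cdot\|$ means $\|\cdot\|_{s,\sigma}$ for the updated stack $\sigma$.

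\item \emph{Quantization.} Let $h^*\in\mathcal H_{s,\sigma}$ be nearest to $z'$, and put $\rho=\|z'-h^*\|$. If $\rho>D$, take $j=0$ and $\nu=0$. Otherwise let $j\ge0$ be the least integer with $\rho\le2^jR$, and choose $\nu\in\mathcal N$ with
\[
\|z'-h^*-2^jR\nu\|\le2^jR\,\eta^2/4 .
\]
The table player sends $(h^*,j,\nu)$, and the observer sets $z\leftarrow h^*+2^jR\nu$.

\item \emph{Correction.} The public bits form a uniform $g=(g_0,\dots,g_d)\in\{\pm1\}^{d+1}$. With $e=h_s-z$, the guide computes $u\in\R^{d+1}$ by
\[
u_0=\frac{\|e\|^2-R^2}{R^2+\|e\|^2},\qquad
u_i=\frac{2R\langle e,b_i\rangle}{R^2+\|e\|^2}\quad(1\le i\le d).
\]
Note that $|u|=1$. The guide's first bit is the sign of $u\cdot g$, with ties broken arbitrarily. Its second bit says whether the stack was correct at the start of the phase. If the first bit arrives as $y$, the observer updates simultaneously
\[
z\leftarrow z+y\eta R\sum_{i=1}^dg_ib_i,\qquad R\leftarrow R(1+y\eta g_0).
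\]
\end{enumerate}

At the end of the phase the observer takes the majority of the second bits received. If it says ``correct'', the observer pushes a point of $\mathbb G^d$ nearest to $z$ in Euclidean distance. Otherwise it pops the top entry, if there is one.

\paragraph{Message length.} Within a phase $R\ge D(1-\eta)^M\ge D2^{-M}$, so $j\le M$. It therefore suffices to take
\[
S=\bigl\lceil 2Ldp+dp+\log(M+1)+d\log(12/\eta^2)\bigr\rceil .
\]
Since $\Lambda\le2^p$, we have $\log(M+1)=O(p+\log d)$, and so $S=O(\mu)$.

\paragraph{The potential.} Consider a phase that starts with a correct stack. At any moment let $e$ be the true state of layer $\ell$ minus the current estimate, and put
\[
V=R^2+\|e\|^2,\qquad Q=V/R .
\]
Initially $Q\le2D$ by~\eqref{eq:diam}, and always $Q\ge2\|e\|$. If $Q<1$ at the end of the phase, then $|e|<1/2$, so the point of $\mathbb G^d$ nearest to $z$ is the true state. We bound the effect of each operation on $Q$.

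\smallskip\noindent\emph{Propagation.} The estimate becomes $z'$, the error becomes $P_se$, and $R$ is unchanged. Let $W_s>0$ be the factor by which $Q$ changes. The table $f_s$ is independent of the whole history before round $s$. Conditional on that history, \eqref{eq:iso} therefore gives
\begin{equation}\label{eq:mart}
\E\,W_s=1 .
\end{equation}

\smallskip\noindent\emph{Quantization.} The true state lies in $\mathcal H_{s,\sigma}$, so $\rho\le\|e\|$. If $\rho>D$, the new error is at most $D$ by~\eqref{eq:diam}, and $Q$ does not increase. Otherwise $2^jR\le2\max\{\rho,R\}\le2\sqrt V$, so the estimate moves by at most $\eta^2\sqrt V/2$. By the triangle inequality, $\sqrt V$ grows by a factor of at most $1+\eta^2/2$. In both cases $\ln Q$ increases by at most $\eta^2$.

\smallskip\noindent\emph{Correction.} Put $x=\sum_{i=1}^dg_ib_i$, so that $\|x\|^2\le d$. The new value of $V$ is
\[
V^+=R^2(1+y\eta g_0)^2+\|e-y\eta Rx\|^2
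\le V+2y\eta\bigl(R^2g_0-R\langle e,x\rangle\bigr)+(d+1)\eta^2V .
\]
We use $\ln(V^+/V)\le V^+/V-1$, and $-\ln(1+t)\le-t+t^2$ for $|t|\le1/2$. These give
\begin{align*}
\ln\frac{Q^+}Q
&\le y\eta\left[\Bigl(\frac{2R^2}V-1\Bigr)g_0-\frac{2R\langle e,x\rangle}V\right]+(d+2)\eta^2\\
&=-y\eta\,(u\cdot g)+(d+2)\eta^2 .
\end{align*}

Let $\xi_s=|u\cdot g|$ in round $s$, and let $I_s$ be the indicator of $\widetilde Y_s\ne Y_s$. Then $y\,(u\cdot g)\ge\xi_s-2\xi_sI_s$. Summing over the phase and using $(d+3)\eta=1/8$, we obtain
\begin{equation}\label{eq:total}
\ln Q_{\rm end}\le\ln(2D)+\ln\prod_sW_s-\eta\sum_s\xi_s+2\eta\sum_s\xi_sI_s+\frac{\eta M}8 .
\end{equation}

\paragraph{One phase succeeds.} If the phase starts with an incorrect stack, define $W_s=\xi_s=1$ for its rounds. Correctness of the stack is determined before the phase begins, so the following three estimates hold without conditioning on it.
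\begin{enumerate}[leftmargin=2em,label=(\alph*)]
\item By~\eqref{eq:mart}, $\prod_sW_s$ has mean $1$. It exceeds $100$ with probability at most $0.01$.
\item Given the history before $g$ is drawn, $u$ is a fixed unit vector, so $\E\xi_s^2=1$ and $\E\xi_s^4\le3$. H\"older's inequality gives $\E\xi_s\ge1/\sqrt3$. The deviations of the $\xi_s$ from these conditional means are martingale differences of variance at most $1$. By Chebyshev's inequality,
\[
\Pr\Bigl[\sum_s\xi_s<M/2\Bigr]\le\frac1{(1/\sqrt3-1/2)^2M}<0.01 .
\]
\item By Cauchy--Schwarz, $\E[\xi_sI_s]\le\sqrt\varepsilon$. Hence $\sum_s\xi_sI_s>M/16$ with probability at most $16\sqrt\varepsilon=0.016$.
\end{enumerate}
If the stack starts correct and none of these events occurs, then~\eqref{eq:total} gives
\[
\ln Q_{\rm end}\le\ln(200D)-\eta M/4<0 .
\]
Moreover, the majority of the second bits is wrong only if $\sum_sI_s>M/2$, which has probability at most $2\varepsilon$.

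Call a phase \emph{good} if it starts with a correct stack and pushes the true state, or starts with an incorrect stack and pops. Each phase fails to be good with probability at most $0.036+2\varepsilon<1/25$.

\paragraph{All layers are learned.} Let $m_0\le m$ be the length of the longest correct initial segment of the stack, and put $\Psi=2m_0-m$. Initially $\Psi=0$. Propagation never lowers $m_0$, and a push or a pop lowers $\Psi$ by at most one.

A good phase raises $\Psi$ by at least one. Indeed, a good push raises both $m_0$ and $m$ by one. A good pop lowers $m$ and preserves the segment that was correct at the start of the phase.

By Markov's inequality, more than $L/2$ of the $2L$ phases fail to be good with probability at most $4/25<1/6$. Otherwise, at time $T$,
\[
m_0\ge\Psi\ge\frac{3L}2-\frac L2=L .
\]
The bottom $L$ entries of the stack are then the true states. \qed

\section{Deferred Proof of the Protocol Lower Bound}\label{app:hide}

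We prove Lemma~\ref{lem:hide}. Put $\omega=4/(\beta^2N)$. We construct the channel round by round so that
\begin{equation}\label{eq:cap}
\Pr[v_s=i\mid\text{transcript after round }s]\le\omega
\end{equation}
for every $i\in[N]$ and every transcript of positive probability. For $s=T$ this bounds the success probability of any guess. For $s=0$ it holds because $v_0$ is uniform.

Fix a transcript after round $s-1$. All probabilities below are conditional on it. Let $\pi$ be the law of $v_{s-1}$, so that $\pi(i)\le\omega$ for all $i$. The permutation $f=f_s$ is uniform and independent of $v_{s-1}$, and $Z=Z_s$ is a function of $f$.

\paragraph{The table preserves the cap.} Given $Z=\zeta$, the variables $f$ and $v_{s-1}$ are still independent. The law $\pi_\zeta$ of $v_s$ therefore satisfies
\[
\pi_\zeta(k)=\sum_i\pi(i)\Pr[f(i)=k\mid Z=\zeta]\le\omega ,
\]
because $k$ has exactly one preimage. The public bits do not change this law. Call $k$ \emph{heavy} if $\pi_\zeta(k)>1/(\beta N)$, and \emph{light} otherwise. The set $H_\zeta$ of heavy values has at most $\beta N$ elements.

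\paragraph{The pointer is rarely heavy.} For a fixed set $H$ with $|H|\le\beta N$, put
\[
X_H=\sum_i\pi(i)\,\mathbf 1[f(i)\in H].
\]
For every $J\subseteq[N]$, sampling without replacement gives $\Pr[f(J)\subseteq H]\le\beta^{|J|}$. Using $2^t\le1+t$ on $[0,1]$ and expanding the product, we get
\[
\E\,2^{X_H/\omega}
\le\E\prod_i\Bigl(1+\frac{\pi(i)}\omega\mathbf 1[f(i)\in H]\Bigr)
\le\prod_i\Bigl(1+\frac{\beta\pi(i)}\omega\Bigr)
\le\exp(\beta/\omega).
\]
The message $Z$ has at most $2^S$ values. By Jensen's inequality,
\[
2^{\E X_{H_Z}/\omega}\le\E\,2^{X_{H_Z}/\omega}
\le\sum_\zeta\E\,2^{X_{H_\zeta}/\omega}\le2^S\exp(\beta/\omega).
\]
Since $v_{s-1}$ is independent of $f$, it follows that
\begin{equation}\label{eq:heavy}
\Pr[v_s\text{ is heavy}]=\E X_{H_Z}\le\omega S+\frac\beta{\ln2}\le3\beta .
\end{equation}

\paragraph{The channel.} Condition also on $Z=\zeta$ and on the public bits of round $s$. Let $Y'$ equal $Y_s$ with probability $1-\beta$, and a fresh uniform symbol otherwise. Let $q$ be the law of $Y'$ given that $v_s$ is light. If that event has probability zero, let $q$ be uniform. In both cases $q(y)\ge\beta/4$ for each of the four symbols $y$.

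If $v_s$ is light, the channel delivers $Y'$. If $v_s$ is heavy, it delivers a fresh sample from $q$. The delivered symbol thus has law $q$, and Bayes' rule gives
\[
\Pr[v_s=k\mid\widetilde Y_s=y]=\pi_\zeta(k)\,\frac{\Pr[\widetilde Y_s=y\mid v_s=k]}{q(y)} .
\]
For heavy $k$ the fraction equals $1$, so the posterior is $\pi_\zeta(k)\le\omega$. For light $k$ the posterior is at most $\frac1{\beta N}\cdot\frac4\beta=\omega$. This proves~\eqref{eq:cap} for round $s$.

The delivered symbol differs from $Y_s$ only if $v_s$ is heavy or $Y'\ne Y_s$. By~\eqref{eq:heavy}, the noise is at most $4\beta$. \qed

\section{Deferred Proofs of the Constructions}\label{app:upper}

In both constructions the embedding includes a constant coordinate, and each layer passes its input upward together with anything it adds. Since $B_{\ell,t}$ may depend on that input, the additive term in~\eqref{eq:ssm} can be any function of the input and the position. All states are vectors of nonnegative integers.

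\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $J=\lceil\log K\rceil+1$.

Suppose that $L<J$. One layer keeps two banks of $N$ coordinates, and the first token writes the indicator of $a$ into bank $0$. The token $f_s(i)$ adds coordinate $i$ of bank $(s-1)\bmod2$ to coordinate $f_s(i)$ of the other bank, and clears the former coordinate. This update is linear. At time $s$, bank $s\bmod2$ holds the indicator of $v_s$ and the other bank is zero. The dimension is $2N\le2NJ/L$.

Suppose that $L\ge J$. Form registers $0,\dots,J-1$, from the bottom up, each made of $\lfloor L/J\rfloor$ consecutive layers. A register has $N$ cells, at most $\lceil2NJ/L\rceil$ per layer. Every layer appends its state to its output. With a diagonal $0/1$ transition, a layer can keep a cell or overwrite it with any function of the current token and the lower registers.

Split the tables into consecutive \emph{level-$i$ windows} of length $2^i$, the last of which may be shorter. We maintain that, at the last token of a level-$i$ window, registers $0,\dots,i$ determine the composition of its tables. Register $0$ copies the current table entry by entry, which handles $i=0$. For $i\ge1$, register $i$ is overwritten at the end of the first level-$(i-1)$ subwindow with the composition of that subwindow. If there is a second subwindow, the lower registers supply its composition at the end of the window. The claim follows by induction.

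There is only one window at level $J-1$. One more coordinate stores $a$, and the final readout evaluates the composition at $a$. All stored values are at most $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
Put $b=\lceil N^{1/r}\rceil$ and $k=b^{r-1}$. Partition $[N]$ into $\lceil N/b\rceil$ buckets of size at most $b$, and write $\bar i$ for the bucket of $i$. Choose a prime $q$ with $\max\{N^2,k\}<q\le2\max\{N^2,k\}$. Identify pairs in $[N]^2$ with integers $x\in[N^2]$, and define
\[
\phi(x)=(x\bmod q,\ x^2\bmod q,\ \dots,\ x^k\bmod q).
\]
An integer sum of at most $k$ such vectors determines the multiset of pairs in it. Indeed, pad the multiset with zeros to size $k$, and apply Newton's identities over $\mathbb F_q$ to recover the monic polynomial with those roots.

The first layer has count vectors $c_0,\dots,c_{r-1}$ indexed by buckets, and sketches $w_1,\dots,w_{r-1}\in\mathbb Z^k$, all initially zero. On receiving $v_0$, it stores $v_0$ and sets $c_0$ to the indicator of $\bar v_0$. For $1\le s<r$, the token $f_s(i)$ applies the linear update
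\[
c_s\bigl[\overline{f_s(i)}\bigr]\leftarrow c_s\bigl[\overline{f_s(i)}\bigr]+c_{s-1}[\bar i],
\qquad
w_s\leftarrow w_s+c_{s-1}[\bar i]\;\phi\bigl(i,f_s(i)\bigr).
\]
By induction, after table $s$ the entries of $c_s$ sum to at most $b^s$, and $c_s[\bar v_s]\ge1$. Thus $w_s$ is a sum of at most $b^s\le k$ vectors, each encoding a true entry of $f_s$, and one of them encodes $(v_{s-1},v_s)$. The readout can therefore recover $v_1,\dots,v_s$.

During table $r$ the state stays fixed. At position $v_{r-1}$ the readout flags the current token, which is $v_r$. The second layer takes this as its initial pointer and repeats the construction on the following tables, and so on. Layer $\ell$ can thus report $v_s$ at time $s$ whenever $(\ell-1)r\le s<\ell r$. Since $K<rL$, some layer reports $v_K$, and the layers above pass it on.

The dimension is $O(r(\lceil N/b\rceil+k))=O_r(N^{1-1/r})$. Every stored value is at most $kq$, so $p=O_r(\log N)$.
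\end{proof}

\end{document}
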